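\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Truthful Scheme for Pooling\\ Correlated Risks in the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Performance-based pricing steadies the profit of a cloud customer by moving his
risk to the provider. We ask whether $n$ customers can instead insure one
another through their bills, so that the provider collects exactly his usual
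total every day and no expected bill changes. Revenue functions are private,
risk is measured by variance, and a bill may be negative. If the revenue
functions were known, the sum of the customers' variances could be brought down
to $1/n$ times the variance of their total profit. For every joint distribution
of demands, we give a scheme that is truthful in dominant strategies and
achieves $1/\max\{1,n-\lambda\}$. Here $\lambda\in[1,n]$ is the eigenvalue that
measures the spectral independence of the demands. We next show that, for every
distribution, no truthful scheme can raise the denominator beyond
$n-\lambda+10\frac{\lambda}{n}\sqrt{1+n-\lambda}$, even with randomization.
Thus truthfulness costs the pool $(1-O(n^{-1/2}))\lambda$ of its members. For
$n\ge3$ independent demands it costs exactly one.
\end{abstract}

\section{Introduction}

A provider of cloud resources meters everything its customers use, and usage
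says a good deal about how a customer's business is doing. This makes the cloud
bill a convenient instrument of insurance. Jain, Mai and Vazirani \cite{JMV}
showed how to use it. The customer declares his revenue as a function of the
resources he rents, and the provider charges more on good days and less on bad
days, keeping the expected bill fixed. The declaration cannot be checked, but
the customer has no reason to falsify it.

The risk that leaves the customer goes to the provider. It is argued in
\cite{JMV} that a provider with many customers can disregard it. This is
convincing when the customers' fortunes are unrelated. However, startups that
serve the same market tend to have their bad days together, and then the
standard deviation of the provider's income grows linearly with their number.

In this paper we ask how much insurance remains possible if the provider takes
on none of this risk. Each day the bills must add up to what he would have
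charged anyway, so one customer's discount is another's surcharge. If revenue
functions were public, the answer would be classical: pool the fluctuations and
divide them equally. With private revenue functions there are two difficulties.
A customer who gets back a share of his own risk wants to exaggerate it.
Moreover, a customer who is handed risk that is correlated with his own demand
can hedge it by changing his declaration, which sends it back into the pool. We
determine how much these incentives cost, for every joint distribution of
demands.

\subsection{Related work}

Efficient sharing of known risks goes back to Borch \cite{Borch}. Minimizing
total variance over actuarially fair rules, which is also our objective, is
studied in peer-to-peer insurance; see \cite{FLMT} and the references there. In
that work the risks to be shared are observable.

The closest work on unobservable risks is that of Anthropelos
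\cite{Anthropelos}, in which agents with mean-variance preferences choose which
exposures to submit to the efficient sharing rule. They misreport, and the Nash
equilibrium is inefficient, although the loss vanishes in large markets.
Anthropelos and Kardaras \cite{AK} study a related game with exponential
utilities. These papers fix the sharing rule, and risk is traded at a premium.
We optimize over all rules and ask for dominant strategies, and fairness forbids
premiums.

For dominant strategies, Ju \cite{Ju} shows that under aggregate uncertainty no
risk sharing rule is efficient, individually rational and strategy-proof; the
private information there is the utility function. In exchange economies,
Barber\`a and Jackson \cite{BJ} show, under some side conditions, that
strategy-proof rules remain inefficient as the economy grows. C\'ordoba and
Hammond \cite{CH} obtain positive asymptotic results for random economies by
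relaxing the requirements. We take the worst-case view of approximate mechanism
design without money \cite{PT}. We know of no earlier result that determines the
best approximation ratio of truthful risk sharing with private exposures.

Our parameter $\lambda$ comes from the analysis of Markov chains. Up to
normalization, it is the eigenvalue used by Anari, Liu and Oveis Gharan
\cite{ALO} to define spectral independence. We need it only for the distribution
itself, and not for its conditionings.

\subsection{Our results and techniques}

We consider schemes that are fair to each customer, balanced for the provider,
and incentive compatible for customers who minimize variance. A scheme has
\emph{pool size} $k$ if, for all revenue functions, the sum of the variances of
the customers' profits is at most $1/k$ times the variance of their total
profit. Without incentives the best pool size is $n$. Let $k^*$ be the best pool
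size with incentives, so that $n/k^*$ is the best approximation ratio.

Let $\lambda$ be the largest value of $\Var(\sum_j x_j)/\sum_j\Var(x_j)$, where
$x_j$ ranges over functions of the demand of customer $j$. Our main result
(Theorems~\ref{thm:scheme} and~\ref{thm:upper}) is that for every distribution
of demands,
\begin{equation}\label{eq:main}
\max\{1,\,n-\lambda\}\;\le\;k^*\;\le\;
n-\lambda+\frac{10\lambda}{n}\sqrt{1+n-\lambda}.
\end{equation}
In particular $(1-10/\sqrt n)\lambda\le n-k^*\le\lambda$. Our scheme is always
within a constant factor of the best truthful scheme, and within a factor
$1+o(1)$ as $n-\lambda\to\infty$. The cost of truthfulness need not vanish in a
large market. For two-valued demands with a common pairwise correlation
$\rho\in[0,1)$, the ratio $n/k^*$ tends to $1/(1-\rho)$.

The gap in \eqref{eq:main} cannot be closed in terms of $n$ and $\lambda$. For
every integer $1\le\lambda\le n-2$ there is a distribution with $k^*=n-\lambda$.
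For every $16\le\lambda\le n-16$ there is one that attains the last term up to a
constant factor.

The scheme removes each customer's own risk and gives him a projection of the
pooled risk. The projection is tilted so that it accounts exactly for the effect
of his report on the pool. Balance then becomes a matrix fixed point equation.
It resembles those for Tyler's scatter estimator \cite{Tyler}, Forster's
transform \cite{Forster} and price impact in decentralized markets \cite{MR},
and we solve it by an iteration in the style of Tyler's. For the upper bound we
draw the revenue functions from a prior built out of Gamma variables and
integrate the incentive constraints by parts, as in the proof of the van Trees
inequality \cite{GL}.

Unlike \cite{JMV}, we allow negative prices, and a customer with very little
risk of his own may end up with more. Both are unavoidable for any pool size
above $1$ (Remark~\ref{rem:limits}). If starting prices are positive and the
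fluctuations of profit are restricted to be small enough, \eqref{eq:main} holds
for non-negative prices as well (Corollary~\ref{cor:bounded}).

\section{An illustrative example}

We adapt the coin tossing business of \cite{JMV} to three customers. Each pays
\$4 a day for a toss of his own fair coin, and earns \$7 on heads and \$3 on
tails. His profit differs from its mean by $x_j=\pm2$. If the coins are
independent, the total profit has variance $12$.

The provider could adjust the bills so that every profit differs from its mean
by $(x_1+x_2+x_3)/3$. Each variance is then $4/3$, and their sum is $12/3$. But
suppose that the first customer claims to earn \$9 on heads. His own coin now
cancels out of his profit, and his variance falls to $8/9$.

A better plan is to remove each customer's fluctuation entirely and pass half of
it to each of the other two. A lie can then only add independent noise to the
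liar's profit. Each variance is $2$, and their sum is $12/2$. The three
customers achieve pool size two, and we will see that no truthful scheme does
better.

If the coins are correlated, this plan fails too. The first customer receives
$(x_2+x_3)/2$, and he can cancel part of it by a false claim about his own coin.
In the extreme case where all three coins always agree, we will see that no
truthful scheme has pool size above one.

\section{Model and definitions}

There are a provider and $n\ge2$ customers. The demand vectors
$\rr_1,\dots,\rr_n$ have a joint distribution $f$ with finite support, and at
least one of them is not constant. As in \cite{JMV}, everyone agrees on $f$, the
provider observes the demands, and the demands do not respond to prices.
Customer $j$ has a public starting price function $q_j(\rr_j)$ and a private
real-valued revenue function $v_j(\rr_j)$.

A \emph{scheme} maps the reported revenue functions, measurably, to prices
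$p_1,\dots,p_n$. Each price may depend on all the demands. It may also depend on
an independent random seed, provided that it has finite variance.

\begin{definition}
A scheme is \emph{fair} if $\E p_j=\E q_j$ for all $j$ and all reports. It is
\emph{balanced} if $\sum_jp_j=\sum_jq_j$ with probability one, for all reports.
It is \emph{incentive compatible} if, for every $j$, every $v_j$ and all reports
of the others, reporting $v_j$ minimizes $\Var(v_j-p_j)$. A scheme with all
three properties is \emph{admissible}.
\end{definition}

In a fair scheme the expected profit $\mu_j=\E(v_j-q_j)$ does not depend on the
reports. So incentive compatibility covers every customer with mean-variance
preferences.

For random variables we write $\ip{x}{y}=\E[xy]$ and $\norm{x}^2=\ip{x}{x}$. We
call $x_j=v_j-q_j-\mu_j$ the \emph{exposure} of customer $j$. It can be any
element of the space $H_j$ of mean-zero functions of $\rr_j$. Let
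$H=H_1+\dots+H_n$, let $P_j$ be the orthogonal projection of $H$ onto $H_j$, and
let $X=\sum_jx_j$. The \emph{residual} of customer $j$ is $e_j=v_j-p_j-\mu_j$.
In a fair and balanced scheme, $\norm{e_j}^2$ is the variance of his profit and
$\sum_je_j=X$.

\begin{definition}
A fair and balanced scheme has \emph{pool size} $k>0$ if under truthful reports
\[ \sum_j\norm{e_j}^2\le\frac{\norm{X}^2}{k} \]
for all revenue functions. We denote by $k^*$ the supremum of the pool sizes of
admissible schemes.
\end{definition}

By Cauchy--Schwarz, $\sum_j\norm{e_j}^2\ge\norm{X}^2/n$, with equality for
$e_j=X/n$. Hence $k\le n$.

\begin{definition}
Let $\lambda$ be the largest eigenvalue of $\sum_jP_j$, and let
$\Delta=n-\lambda$.
\end{definition}

The map $(x_1,\dots,x_n)\mapsto\sum_jx_j$ has adjoint
$y\mapsto(P_1y,\dots,P_ny)$, so $\lambda$ is its squared norm. This agrees with
the description in the introduction, and shows that $1\le\lambda\le n$.

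\begin{remark}\label{rem:limits}
Suppose that only one customer has a non-zero exposure. If nobody's variance may
increase, he has to keep all of it. If prices must be non-negative, balance
makes them bounded, so he keeps almost all of a large exposure. Either
requirement therefore forces $k\le1$.
\end{remark}

\section{A tilted projection algorithm}

Suppose for now that $\Delta>1$. We construct a scheme with the following
properties:
\begin{enumerate}
\item \emph{Admissibility:} It is fair, balanced and incentive compatible.
\item \emph{Pooling:} The sum of the variances is at most $\norm{X}^2/\Delta$.
\item \emph{Evenness:} Each single variance is at most $\norm{X}^2/\Delta^2$.
\end{enumerate}

Identify $H$ with $\mathbb R^d$ through an orthonormal basis, and let $U_j$ be a
matrix whose columns form an orthonormal basis of $H_j$. These matrices can be
computed from the pairwise marginals of $f$. Terms involving $U_j$ are omitted
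when $H_j=\{0\}$. Put $t_0=1-1/\Delta$ and $t_1=1-1/n$. A \emph{tilt} is a
symmetric matrix $T$ with $t_0I\preceq T\preceq t_1I$.

Let $Q_j(T)$ be the orthogonal projection onto the complement of $TH_j$ in $H$.
Given reported exposures $\hat x_1,\dots,\hat x_n$ with sum $\hat X$, the
\emph{scheme with tilt $T$} charges
\begin{equation}\label{eq:price}
p_j=q_j+\hat x_j-Q_j(T)(I-T)\hat X .
\end{equation}
Then $\sum_j(p_j-q_j)=-R(T)\hat X$, where
\[ R(T)=\sum_jQ_j(T)(I-T)-I . \]
So we look for a tilt with $R(T)=0$. Define
\[
C(T)=\sum_jU_j\big(U_j^\top T^2U_j\big)^{-1}U_j^\top ,
\qquad
h(t)=\frac1{t^2}\Big(n-\frac1{1-t}\Big).
\]
The formula for the projection onto the columns of $TU_j$ gives
\begin{equation}\label{eq:sumQ}
\sum_jQ_j(T)=nI-T\,C(T)\,T .
\end{equation}
On $[t_0,t_1]$ the function $h$ decreases strictly from $\lambda/t_0^2$ to $0$.
For every tilt,
$0\preceq C(T)\preceq t_0^{-2}\sum_jP_j\preceq(\lambda/t_0^2)I$. Hence
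\[ \Phi(T)=h^{-1}(C(T)), \]
where $h^{-1}$ is applied to the eigenvalues, is again a tilt. The algorithm
\textsc{TiltedPricing} in Figure~\ref{alg:main} iterates this map. It fixes the
tilt before looking at the reports.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6.1in}
$(p_1,\dots,p_n)=\textsc{TiltedPricing}(f,q,\hat v,\epsilon)$

\textbf{Input:} Distribution $f$ with $\Delta\ge2$, starting prices $q_j$,
reported revenues $\hat v_j$, tolerance $\epsilon\in(0,1)$.

\textbf{Output:} Fair price functions $p_1,\dots,p_n$.
\begin{enumerate}
\item Let $T\leftarrow t_1I$.
\item While the operator norm of $R(T)$ exceeds $\epsilon$, let
$T\leftarrow\Phi(T)$.
\item Let $\hat x_j=\hat v_j-q_j-\E(\hat v_j-q_j)$ and $\hat X=\sum_j\hat x_j$.
\item Return $p_j=q_j+\hat x_j-Q_j(T)(I-T)\hat X$ for each $j$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm for Computing Pooled Prices.}
\label{alg:main}
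\end{figure}

\begin{lemma}\label{lem:ic}
For every tilt $T$, the scheme \eqref{eq:price} is fair and incentive
compatible. A false exposure strictly increases the variance of the customer who
reports it.
\end{lemma}

\begin{proof}
Fairness holds because $p_j-q_j\in H$. Write $Q_j=Q_j(T)$. Suppose that customer
$j$ reports $x_j+y$ with $y\in H_j$, and let $X'=x_j+\sum_{i\ne j}\hat x_i$.
Since $Q_jTy=0$, his residual is
\[ -y+Q_j(I-T)(X'+y)=Q_j(I-T)X'-(I-Q_j)y . \]
The two terms on the right are orthogonal, and the first does not depend on $y$.
The second vanishes only if $y\perp TH_j$. In that case $\ip{y}{Ty}=0$, and so
$y=0$.
\end{proof}

\begin{theorem}\label{thm:scheme}
For every distribution $f$ there is a deterministic admissible scheme with pool
size $\max\{1,\Delta\}$. If $\Delta>1$, it also satisfies
$\norm{e_j}\le\norm{X}/\Delta$ for every $j$.
\end{theorem}

\begin{proof}
If $\Delta\le1$, charge $p_j=q_j+\hat x_j$ for $j<n$ and
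$p_n=q_n-\sum_{j<n}\hat x_j$. A truthful customer $j<n$ has residual $0$.
Customer $n$ has residual $X$, and his report is ignored. This scheme is
admissible and has pool size $1$.

Let $\Delta>1$. The tilts form a non-empty compact convex set, and $\Phi$ maps it
continuously to itself. By Brouwer's theorem there is a tilt with $C(T)=h(T)$.
By \eqref{eq:sumQ},
\[ \sum_jQ_j(T)=nI-T^2h(T)=(I-T)^{-1}. \]
Thus $R(T)=0$, and by Lemma~\ref{lem:ic} the scheme with tilt $T$ is admissible.
Under truthful reports $e_j=Q_j(T)(I-T)X$. Since $0\prec I-T\preceq I/\Delta$,
we get $\norm{e_j}\le\norm{X}/\Delta$ and
\[
\sum_j\norm{e_j}^2=\Big\langle (I-T)X,\ \sum_jQ_j(T)(I-T)X\Big\rangle
=\ip{(I-T)X}{X}\le\frac{\norm{X}^2}{\Delta}. \qedhere
\]
\end{proof}

In particular, a customer with $\norm{x_j}\ge\norm{X}/\Delta$ loses nothing by
joining the pool. We next show that an approximate fixed point can be found
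efficiently, at no cost to incentives.

\begin{theorem}\label{thm:alg}
If $\Delta\ge2$, then \textsc{TiltedPricing} stops after $O(n^2d/\epsilon^2)$
iterations, each using $O(n)$ products, inversions and eigendecompositions of
matrices of order at most $d$. Its scheme is exactly fair and incentive
compatible, and under truthful reports
\[
\sum_j\norm{e_j}^2\le(1+\epsilon)\frac{\norm{X}^2}{\Delta},
\qquad
\Big\|\sum_j(p_j-q_j)\Big\|\le\epsilon\norm{X}.
\]
\end{theorem}

\begin{proof}
We have $\sum_j\norm{e_j}^2=\ip{(I-T)X}{(I+R(T))X}$. So the guarantees follow
from Lemma~\ref{lem:ic} and the stopping rule. To count iterations, define
\[
\Psi(T)=\frac12\sum_j\log\det(U_j^\top T^2U_j)-(n-1)\log\det T-\log\det(I-T).
\]
Since $t_0\ge1/2$, the values of $\Psi$ on tilts lie in an interval of length at
most $2nd\log2+d\log n\le2nd$.

Fix a tilt $T$, and let $T'=\Phi(T)$. For symmetric $0\prec S\prec I$ put
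\[ F(S)=\frac12\tr\big(C(T)S^2\big)-(n-1)\log\det S-\log\det(I-S). \]
Concavity of $\log\det$ gives $\Psi(S)-\Psi(T)\le F(S)-F(T)$. The first term of
$F$ is convex, and both $-\log\det S$ and $-\log\det(I-S)$ are $1$-strongly
convex in the Frobenius norm on this domain. So $F$ is $n$-strongly convex.
Since $C(T)=h(T')$, its gradient at $T'$ is
\[ h(T')T'-(n-1)(T')^{-1}+(I-T')^{-1}=0 . \]
Therefore $\Psi(T)-\Psi(T')\ge\frac n2\norm{T-T'}_F^2$, and one of the first $s$
iterations has $\norm{T-T'}_F^2\le4d/s$.

By \eqref{eq:sumQ} and $C(T)=h(T')$,
\[ R(T')=T'\big(C(T)-C(T')\big)T'(I-T'). \]
The inverses in the definition of $C$ have operator norm at most $4$. Hence
\[ \norm{C(T)-C(T')}\le16n\norm{T^2-(T')^2}\le32n\norm{T-T'}_F . \]
As $\norm{I-T'}\le1/2$, that iteration has $\norm{R(T')}\le32n\sqrt{d/s}$.
\end{proof}

\section{An impossibility theorem}

We now show that no scheme does much better, whatever the distribution. Fix one
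revenue function for each exposure, so that a scheme can be regarded as a
function of exposures. We use incentive compatibility only through the following
case of the envelope theorem \cite{MS}.

\begin{lemma}\label{lem:envelope}
Fix an admissible scheme, a customer $j$, the reports of the others, and
$u\in H_j$. Let $e(g)$ be his residual when he has and reports the exposure
$gu$, and let $c(g)=\norm{e(g)}^2$. Then $c$ is locally Lipschitz, and
$c'(g)=2\ip{u}{e(g)}$ for almost every $g\in\mathbb R$.
\end{lemma}

\begin{proof}
If his exposure is $g'u$ and he reports $gu$, his residual is $e(g)+(g'-g)u$.
Hence $c(g')\le\norm{e(g)+(g'-g)u}^2$ for all $g,g'$. It follows that $\sqrt c$
is $\norm u$-Lipschitz. The two sides agree at $g'=g$, so their derivatives in
$g'$ agree there whenever $c$ is differentiable at $g$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every distribution $f$, every admissible scheme with pool size $k$ satisfies
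\[ k\le\Delta+10\kappa,\qquad\text{where }\kappa=\frac\lambda n\sqrt{1+\Delta}. \]
\end{theorem}

\begin{proof}
Let $z$ be a unit eigenvector of $\sum_jP_j$ for $\lambda$. Put $u_j=P_jz$ and
$\alpha_j=\norm{u_j}^2=\ip{u_j}{z}\in[0,1]$. Then
\[
\sum_ju_j=\lambda z,\qquad \sum_j\alpha_j=\lambda,\qquad
\sum_j\norm{z-u_j}^2=\Delta .
\]
Let $w_0=z$ and $w_j=u_j-\alpha_jz$ for $1\le j\le n$. By Cauchy--Schwarz and
$\lambda(1+\Delta)\ge n$,
\begin{equation}\label{eq:B}
B:=\sum_{i=0}^n\norm{w_i}^2=1+\sum_{j=1}^n\alpha_j(1-\alpha_j)
\le1+\frac{\lambda\Delta}{n}\le\frac{2\lambda(1+\Delta)}{n}
=\frac{2n\kappa^2}{\lambda}.
\end{equation}

\emph{A random profile.} Let $b>0$, to be chosen later. Let
$\gamma_0,\dots,\gamma_n$ be independent, with density proportional to
$\gamma^be^{-\gamma}$ on $(0,\infty)$. We write $\E_\gamma$ for the expectation
over these variables; inner products still refer to the demands and the seed.
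The variables $\eta_i=\gamma_i-(b+1)$ have mean $0$, variance $b+1$ and third
moment $2(b+1)$. Give customer $j$ the exposure $g_ju_j$, where
\[ g_j=\eta_j+\frac1\lambda\Big(\frac k2+\eta_0-\sum_{i=1}^n\alpha_i\eta_i\Big). \]
Then
\[
X=\frac k2z+N,\qquad N=\sum_{i=0}^n\eta_iw_i,\qquad
\E_\gamma\norm N^2=(b+1)B .
\]
Let $e_j$ be the truthful residuals, and let $c_j=\norm{e_j}^2$.

\emph{Integration by parts.} Consider the directional derivative
$D_j=\partial/\partial\gamma_j+\alpha_j\,\partial/\partial\gamma_0$. We have
$D_jg_j=1$ and $D_jg_i=0$ for $i\ne j$. By Lemma~\ref{lem:envelope}, $c_j$ is
locally Lipschitz on every line in this direction, and $D_jc_j=2\ip{u_j}{e_j}$
almost everywhere on it. The density of $\gamma$, extended by zero, is
absolutely continuous on these lines and decays exponentially. Also
$c_j\le\norm X^2/k$ grows at most quadratically, and
$\E_\gamma[1/\gamma_i]<\infty$. So we may integrate by parts on each line and
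apply Fubini's theorem:
\[
2\,\E_\gamma\ip{u_j}{e_j}
=\E_\gamma\Big[\Big(1-\frac b{\gamma_j}+\alpha_j-\frac{\alpha_jb}{\gamma_0}\Big)c_j\Big].
\]
Equivalently,
\begin{equation}\label{eq:parts}
\E_\gamma c_j=\E_\gamma\big[\omega_jc_j+\ip{u_j}{e_j}\big],
\qquad
\omega_j=\frac{1-\alpha_j}2+\frac12\cdot\frac b{\gamma_j}
+\frac{\alpha_j}2\cdot\frac b{\gamma_0}.
\end{equation}
The number $\omega_j$ is a convex combination of $1$, $b/\gamma_j$ and
$b/\gamma_0$. Hence
\[
\frac1{\omega_j}\le\theta_j:=\frac{1-\alpha_j}2+\frac{\gamma_j}{2b}
+\frac{\alpha_j\gamma_0}{2b}.
\]

\emph{Eliminating the scheme.} Let $Y=z+2\beta N$, where
$\beta=\frac{b}{(b+3)n}$. Completing the square gives
\[
\omega_j\norm{e_j}^2+\ip{u_j}{e_j}\ge\ip{Y}{e_j}-\frac{\theta_j}4\norm{Y-u_j}^2 .
\]
We sum over $j$ and use \eqref{eq:parts}, $\sum_je_j=X$ and
$\sum_jc_j\le\norm X^2/k$:
\begin{equation}\label{eq:dual}
\frac1k\,\E_\gamma\norm X^2\ge\E_\gamma\ip YX
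-\frac14\sum_j\E_\gamma\big[\theta_j\norm{Y-u_j}^2\big].
\end{equation}

\emph{Computing the moments.} We have $\E_\gamma\theta_j\le1+1/b$. Next,
\[ \E_\gamma[\theta_jN]=\frac{b+1}{2b}(w_j+\alpha_jw_0)=\frac{b+1}{2b}\,u_j , \]
which is orthogonal to $z-u_j$. Finally,
\[
\E_\gamma\big[\gamma_i\norm N^2\big]=(b+1)\,\E_\gamma\norm N^2+2(b+1)\norm{w_i}^2
\le(b+3)\,\E_\gamma\norm N^2 ,
\]
so $\E_\gamma[\theta_j\norm N^2]\le(1+3/b)\,\E_\gamma\norm N^2$. By the choice of
$\beta$, these three facts give
\[
\frac14\sum_j\E_\gamma\big[\theta_j\norm{Y-u_j}^2\big]
\le\frac\Delta4\Big(1+\frac1b\Big)+\beta(b+1)B .
\]
Moreover $\E_\gamma\norm X^2=k^2/4+(b+1)B$ and
$\E_\gamma\ip YX=k/2+2\beta(b+1)B$. Substituting in \eqref{eq:dual},
\[
k-\Delta\le\frac\Delta b+4(b+1)B\Big(\frac1k-\beta\Big)
\le\frac\Delta b+4(b+1)B\,\frac{n-k}{nk}+\frac{12B}n .
\]

Suppose that $k>\Delta+10\kappa$. Then $\Delta<k$, $n-k<\lambda$ and
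$k>10\kappa$. Since $k\le n$, we also have $\lambda>10\kappa$. Take
$b=k/(3\kappa)$ and use \eqref{eq:B}:
\[
k-\Delta\le\frac kb+\frac{8(b+1)\kappa^2}{k}+\frac{24\kappa^2}{\lambda}
\le\Big(3+\frac83+\frac8{10}+\frac{24}{10}\Big)\kappa<10\kappa .
\]
This is a contradiction.
\end{proof}

The proof does not need large exposures, so the result extends to a setting
where no bill is negative.

\begin{corollary}\label{cor:bounded}
Suppose that the starting prices are strictly positive, and that true and
reported exposures are restricted to $\norm{x_j}\le\delta$. If $\delta>0$ is
small enough in terms of $f$ and the $q_j$, then \eqref{eq:main} holds for the
best pool size of admissible schemes with non-negative prices.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:scheme}, $p_j-q_j$ is linear in the reported exposures.
Since $f$ has finite support, the prices are non-negative for small $\delta$.

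For the upper bound, discard non-negativity. Scaling the exposures and the
differences $p_j-q_j$ by a common factor gives admissible schemes of the same
pool size with arbitrarily large $\delta$. Fix a smooth, compactly supported
$\chi:\mathbb R^{n+1}\to[0,1]$ that equals $1$ near the origin. For each $L>0$,
take such a scheme that is defined whenever $\chi(\gamma/L)>0$, and insert the
factor $\chi(\gamma/L)$ in the expectations \eqref{eq:parts} and
\eqref{eq:dual}. Integration by parts produces an extra term, which is $O(1/L)$
because $c_j\le\norm X^2/k$. The other steps leading to \eqref{eq:dual} are
pointwise. Letting $L\to\infty$ recovers \eqref{eq:dual} by dominated
convergence, and the rest of the proof is unchanged.
\end{proof}

\section{Two extreme markets}

In this section we show that both ends of \eqref{eq:main} occur. In the first
market the customers form groups. Members of a group have the same non-constant
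demand, and the demands of different groups are independent. The spaces $H_j$ of
different groups are orthogonal, so $\lambda$ is the size of the largest group.

\begin{theorem}\label{thm:groups}
In a market of independent groups, $k^*=\Delta$ if $\Delta\ge2$, and $k^*=1$ if
$\Delta=0$. If $\Delta\ge2$, there is an optimal scheme in which truthful
reporting minimizes $\E\varphi(e_j)$ for every convex $\varphi$.
\end{theorem}

\begin{proof}
For $\Delta\ge2$, remove each customer's reported exposure and divide it equally
among the customers outside his group. (The budget is balanced in the manner of
\cite{AGV}.) If $X_G$ is the total exposure of group $G$, the variances sum to
$\sum_G\norm{X_G}^2/(n-|G|)\le\norm X^2/\Delta$. A lie adds to the liar's
residual a mean-zero variable that is independent of it, so Jensen's inequality
gives the last claim. For $\Delta=0$, Theorem~\ref{thm:scheme} gives $k^*\ge1$.

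Now suppose that an admissible scheme has pool size $k>\max\{1,\Delta\}$. Let
$\{1,\dots,\lambda\}$ be a largest group and let $z\in H_1$ be a unit vector.
Give its members the exposures $g_jz$, and everyone else the exposure $0$. With
sums over $j\le\lambda$, write
\[ t=\sum_jg_j,\qquad \sigma=\sum_j\ip{z}{e_j},\qquad c=\sum_j\norm{e_j}^2 . \]
We claim that $2t\sigma-2c\ge\epsilon t^2$ for a constant $\epsilon>0$. If
$\Delta=0$, then $\sigma=t$ and $c\le t^2/k$, so $\epsilon=2-2/k$ works. If
$\Delta\ge2$, the variances of the $\Delta$ other customers sum to at least
$(t-\sigma)^2/\Delta$. Hence
\[ 2c\le\Delta c\le\frac{\Delta t^2}k-(t-\sigma)^2
\le\frac{\Delta t^2}k-t^2+2t\sigma , \]
and $\epsilon=1-\Delta/k$ works.

On the half-space $t>0$, the functions $F_j=\norm{e_j}^2/t^2$ take values in
$[0,1]$. By Lemma~\ref{lem:envelope}, almost everywhere,
\[
\sum_{j\le\lambda}\frac{\partial F_j}{\partial g_j}
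=\frac{2t\sigma-2c}{t^3}\ge\frac\epsilon t .
\]
Integrate over the convex set where $1\le t\le L$ and $0\le g_j\le L$ for
$2\le j\le\lambda$. The right side gives $\epsilon L^{\lambda-1}\log L$. The
integral of $\partial F_j/\partial g_j$ is at most the volume of the projection
of this set along the $j$-th axis, which is at most $2L^{\lambda-1}$. So
$\epsilon\log L\le2\lambda$ for all $L>1$, a contradiction.
\end{proof}

In the second market every demand is a fair coin. With probability
$(\lambda-1)/(n-1)$ all customers share one toss, and otherwise they toss
independently. The correlation matrix has eigenvalues $\lambda$ and
$(n-\lambda)/(n-1)\le1$, so $\lambda$ has its usual meaning.

\begin{theorem}\label{thm:equi}
If $16\le\lambda\le n-16$, the second market has a deterministic admissible
scheme with pool size $\Delta+\lambda\sqrt\Delta/(4n)$.
\end{theorem}

\begin{proof}
The idea is to tilt further than before. This helps when the customers'
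exposures are alike, and there is room to spare when they differ.

Let $\xi_j=\pm1$ be the coin of customer $j$, so that $x_j=g_j\xi_j$ for a real
$g_j$. Let $z=\sum_j\xi_j/\sqrt{n\lambda}$. Define acute angles $\psi,\phi$ by
$\cos^2\psi=\lambda/n$ and $\sin\phi=\sqrt\lambda/(4n)$. Since
$\sin\phi\le\cos\psi$, the angle $\psi'=\psi+\phi$ is at most $\pi/2$. We can
write $\xi_j=z\cos\psi+s_j\sin\psi$, where the $s_j$ are unit vectors orthogonal
to $z$, with $\sum_js_j=0$ and $\ip{s_i}{s_j}=-1/(n-1)$ for $i\ne j$. The vectors
\[ a_j=z\cos\psi'+s_j\sin\psi',\qquad b_j=z\sin\psi'-s_j\cos\psi' \]
are orthonormal, and $\xi_j=a_j\cos\phi+b_j\sin\phi$.

Let $\bar g$ be the average of the $g_j$, let $W=\sum_jg_js_j$, and let
$W_j=W-\ip{W}{s_j}s_j$. Then $W_j$ does not depend on $g_j$ and is orthogonal to
$a_j$ and $b_j$. Put $m=n(n-2)/(n-1)$. From
$\ip{W}{s_j}=\frac n{n-1}(g_j-\bar g)$ we get
\[
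\sum_j(g_j-\bar g)^2\le\norm W^2,\qquad \sum_jW_j=mW,\qquad
\sum_j\norm{W_j}^2=m\norm W^2 .
\]
The scheme charges $p_j=q_j+g_j\xi_j-e_j$, evaluated at the reports, where
\[ e_j=\big(A_1\bar g+A_2(g_j-\bar g)\big)b_j+A_3W_j \]
and
\[
A_1=\frac{\cos\psi}{\sin\psi'},\qquad A_2=\frac{n\sin\phi-A_1}{n-1},\qquad
A_3=\frac{\sin\psi+A_2\cos\psi'}{m}.
\]
It is fair. It is balanced because $\sum_je_j=n\bar gz\cos\psi+W\sin\psi=X$. We
have $\partial e_j/\partial g_j=b_j\sin\phi$, so overstating $g_j$ by $y$ changes
the true residual by $y(b_j\sin\phi-\xi_j)=-ya_j\cos\phi$. This is orthogonal to
$e_j$, so the scheme is incentive compatible.

To find its pool size, compare
\[
\sum_j\norm{e_j}^2\le nA_1^2\bar g^2+(A_2^2+mA_3^2)\norm W^2
\quad\text{with}\quad
\norm X^2=n^2\bar g^2\cos^2\psi+\norm W^2\sin^2\psi .
\]
The scheme has pool size $\min\{k_1,k_2\}$, where $k_1=n\sin^2\psi'$ and
$k_2=\sin^2\psi/(A_2^2+mA_3^2)$. Since
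$\sin(2\psi+\phi)\ge\sin2\psi\cos\phi-\sin\phi\ge\sqrt{\lambda\Delta}/n$,
\[ k_1-\Delta=n\sin\phi\,\sin(2\psi+\phi)\ge\frac{\lambda\sqrt\Delta}{4n}. \]
For $k_2$, note that $0<A_1\le\sqrt{\lambda/\Delta}\le n\sin\phi$, so
$0\le A_2\le\sqrt\lambda/(3n)$. Put $\tau=A_2/\sin\psi$ and
$\zeta=\lambda/(n\Delta)=1/\Delta-1/n$. Then $\tau^2\le\zeta/9$ and
$\tau\cos\psi\le\lambda/(12n)$. Using $m\ge n-2\ge\Delta$ and
$1/m=1/n+1/(n(n-2))\le1/n+\zeta/16$, we obtain
\[
\frac1{k_2}\le\tau^2+\frac{(1+\tau\cos\psi)^2}{m}
\le\frac\zeta9+\frac1m+\frac{\lambda}{4nm}
\le\frac1n+\Big(\frac19+\frac1{16}+\frac14\Big)\zeta\le\frac1n+\frac\zeta2 .
\]
Hence $k_2\ge2n\Delta/(n+\Delta)\ge\Delta+\lambda\Delta/(2n)$, which completes
the proof.
\end{proof}

\section{Discussion}

The proofs of \eqref{eq:main} use only that each $H_j$ is a subspace. If revenue
functions and starting prices are known to be affine in the resources, we may
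take $H_j$ to be the centered linear functions of $\rr_j$. Then $\lambda$ is
determined by the covariance matrix of the demands, and our prices are affine in
the demands, although their coefficients may have either sign.

A provider who is willing to bear some risk can join the pool in the role of $w$
extra customers with constant demand. This leaves $\lambda$ unchanged and adds
$w$ to $\Delta$. As $w\to\infty$, the price of each real customer tends to
$v_j-\mu_j$. When this function is non-negative, it is the water-filling price
of \cite{JMV}.

Two questions remain. Water-filling is truthful for every convex measure of
risk, and Theorem~\ref{thm:groups} retains this for independent groups. We do
not know the best pool size under this stronger requirement for general
distributions. We also do not know how well a truthful scheme can do when
participation is voluntary, measured against the best allocation that increases
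nobody's variance.

\end{document}
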